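# Monotone rank screening: sure screening without shape conditions and the optimal model size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Peng, Zhang and Zhu (2012) proved that the Kendall $\tau$ has the sure screening property in the transformation model $H(Y)=\mathbf X^T\beta+\varepsilon$, under a symmetry condition on the inactive predictors and a symmetric mixture condition on the active ones. We remove both conditions by maximizing a covariance over monotone scores of the response ranks. Suppose that the predictors have $a$ moments, that $H(Y)$ has $b$ moments, and that the active predictors have correlation at least of order $n^{-\kappa}$ with $H(Y)$. Our procedure is sure whenever $\log p=o(n^{1-\kappa/\theta})$, where $\theta=\min(1/2,\,1-1/a-1/b)$. It retains $O(\lambda_{\max}n^{2\kappa}\log^2n)$ predictors if $b>2$ and $O(\lambda_{\max}n^{2\kappa}\log^3n)$ if $b=2$. We prove that the range of $p$ and the model size are optimal among all rules. The logarithmic factors are thus the exact cost of not knowing $H$. No rule that uses only the ranks of the predictors has such a guarantee. An iterative version also dispenses with marginal correlations. It works with second moments, on designs for which the active set need not be identifiable.

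## 1. Introduction

When the number $p$ of predictors is exponential in the sample size $n$, a regression analysis usually begins by discarding most of them. The sure independence screening of Fan and Lv (2008), extended by Fan and Song (2010), does so by ranking marginal correlations. Such a rule is judged by the range of $p$ in which it keeps every active predictor, and by the size of the model that it returns.

Li, Peng, Zhang and Zhu (2012), henceforth LPZZ, replaced the Pearson correlation by the Kendall $\tau$, which allows an unknown increasing transformation $H$ of the response. Suppose that each active predictor has correlation at least $cn^{-\kappa}$ with $H(Y)$. Their Theorems 1–3 give sure screening for $\log p=o(n^{1-2\kappa})$, with model size $O(n^{2\kappa}\lambda_{\max})$, where $\lambda_{\max}$ is the largest eigenvalue of the covariance matrix of the predictors. Second moments suffice, but two shape conditions are imposed. The first forces the Kendall $\tau$ of every inactive predictor to vanish. The second, or alternatively a normal copula, converts Pearson correlation into Kendall correlation.

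Many model-free criteria are now available. They include those of Hall and Miller (2009), Zhu et al. (2011), Li, Zhong and Zhu (2012), Mai and Zou (2015), Huang and Zhu (2016), Zhou and Zhu (2018), and Cheng, Li and Ke (2026). Their theory takes a lower bound on the new criterion as its hypothesis. It does not determine how small a sure model can be under the correlation hypothesis of LPZZ. The lower bound of Zhu (2026) for lists of prescribed size concerns a linear regression with no unknown transformation.

Joint methods avoid marginal hypotheses. Forward and iterative screening have been analysed for linear models (Wang, 2009; Zhang, Jiang and Lan, 2018). For an unknown link, the parametric rates of Neykov, Liu and Cai (2016) and Tan (2016) require Gaussian or pairwise elliptical distributions. Dai et al. (2021) allow more general designs at a slower rate.

We prove three things.

1. A rule based on the ranks of $Y$ is sure without either shape condition, and its size is controlled by $\lambda_{\max}$ (Theorems 1–3). Four moments give the full range of $p$ in LPZZ. Under their second shape condition, second moments still suffice and their first condition can be deleted at no cost (Proposition 1).
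2. The range of $p$ and the model size are optimal, including the powers of $\log n$. Moreover, the Kendall $\tau$ has to be replaced to obtain them (Theorem 4).
3. With second moments only, an iterative rule is sure under a lower bound on the nonzero coefficients and a nondegeneracy condition on the design (Theorem 5).

Several ingredients are classical. Optimization over monotone transformations goes back to Kruskal (1965) and Kimeldorf and Sampson (1978). Clipping and the resulting exponents are familiar in robust estimation (Devroye et al., 2016; Fan, Wang and Zhu, 2021). Our size bounds adapt the Rademacher–Menshov dyadic decomposition and the Hilbert matrix example that shows its sharpness (see Kashin and Saakyan, 1989). The iteration uses the weighted majority argument of Littlestone and Warmuth (1994), Maurey's sampling argument, and the small-ball method of Koltchinskii and Mendelson (2015).

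Section 2 defines the procedure, and Section 3 gives its screening properties and their optimality. Section 4 treats the iterative version, and Section 5 concludes. All proofs are in the Appendix.

## 2. Monotone rank screening (MRS)

### 2.1. Monotone covariance and its relationship with the Pearson correlation

We observe $n$ independent copies of $(\mathbf X,Y)$, where $\mathbf X=(X_1,\dots,X_p)^T$ and

$$H(Y)=\mathbf X^T\beta+\varepsilon. \tag{2.1}$$

Here $H$ is unknown and strictly increasing, and $\varepsilon$ is independent of $\mathbf X$. We normalize so that each $X_k$ and $H(Y)$ have mean zero and variance one. Write

$$\mathcal M_*=\{k:\beta_k\ne0\},\quad s_n=|\mathcal M_*|,\quad \rho_k=\operatorname{corr}(X_k,H(Y)),\quad \lambda_{\max}=\lambda_{\max}(\operatorname{Cov}\mathbf X).$$

The symbol $\|\cdot\|_b$ denotes the $L^b$ norm. For a vector it is taken with respect to the uniform probability on the coordinates. The Euclidean norm is $\|\cdot\|$.

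Fix $a,b\in[2,\infty]$, not both equal to 2, and put

$$\frac1r=\frac1a+\frac1b,\qquad \theta=\min\Big(\frac12,\,1-\frac1r\Big).$$

The *monotone covariance* of $X_k$ with $Y$ is

$$\varrho_k=\sup\{|\operatorname{Cov}(X_k,G(Y))|:\ G\text{ nondecreasing},\ \|G(Y)\|_b\le1\}.$$

Taking $G$ proportional to $H$ gives $\varrho_k\ge|\rho_k|/\|H(Y)\|_b$. So $\varrho_k$ detects every Pearson signal. The difficulty is that the supremum might also be large for too many other predictors.

Let $F$ be the distribution function of $Y$. Put $U=F(Y-)+V\{F(Y)-F(Y-)\}$, where $V$ is an independent uniform variable. Then $U$ is uniform on $(0,1)$ and $Y=F^{-1}(U)$. If $g$ is nondecreasing, then $E\{g(U)\mid Y\}$ is nondecreasing in $Y$, has no larger norm than $g(U)$, and has the same covariance with $X_k$. Hence $G(Y)$ may be replaced by $g(U)$ in the definition of $\varrho_k$.

### 2.2. The screening procedure

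Let $R_i$ be the rank of $Y_i$, with ties broken at random. Equivalently, $R_i$ is the rank of $U_i$. Choose $K\ge1$ and $q\in(0,1)$. Let $\tilde X_{ik}$ be $X_{ik}$ clipped to $[-Kq^{-1/a},Kq^{-1/a}]$, and let $\bar X_k$ be the average of the clipped values. Define

$$\mathcal G_n=\{g\in\mathbb R^n:\ g_1\le\dots\le g_n,\ \|g\|_b\le1,\ \|g\|_\infty\le q^{-1/b}\},$$

$$\omega_k=\max_{g\in\mathcal G_n}\Big|\frac1n\sum_{i=1}^n(\tilde X_{ik}-\bar X_k)\,g_{R_i}\Big|,\qquad \widehat{\mathcal M}_{\gamma_n}=\{k:\omega_k>\gamma_n\}. \tag{2.2}$$

The rule is invariant under strictly increasing transformations of $Y$.

It is also easy to compute. Arrange the centered values in rank order as a vector $x$, and let $\hat x$ be its isotonic regression, which takes $O(n)$ operations. Then $x^Tg\le\hat x^Tg$ for nondecreasing $g$, with equality if $g$ is constant on the blocks of $\hat x$ (Barlow et al., 1972). The maximum of $x^Tg$ over $\mathcal G_n$ is therefore attained at

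$$g_j=\operatorname{sgn}(\hat x_j)\min\big(t|\hat x_j|^{1/(b-1)},\,q^{-1/b}\big),$$

with the largest $t\le\infty$ for which $\|g\|_b\le1$. We do this for $x$ and for $-x$.

## 3. Sure screening properties of MRS

Throughout, $c$ and $C$ denote positive constants that depend only on the constants in the conditions, and $n$ is sufficiently large. We use two conditions.

**(A1)** $\max_k\|X_k\|_a\le K$.

**(A2)** $\min_{k\in\mathcal M_*}\varrho_k\ge c_1n^{-\kappa}$, where $c_1>0$ and $0<\kappa<\theta$.

For comparison we recall the conditions of LPZZ. Let $\Delta$ denote the difference of two independent copies.

- Their (M1′) asks that $\Delta H(Y)$ be conditionally symmetric given $\Delta X_k$, for each inactive $k$.
- Their (M2′) concerns the conditional law of $\Delta H(Y)-\rho_k\Delta X_k$ given $\Delta X_k$, for each active $k$. It must be a mixture of two symmetric laws, one of which is unimodal and has weight at least $\pi^*>0$.
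- Their (C2) asks that $E|X_k|\ge c_0>0$ for each active $k$.

**Theorem 1.** *Assume (A1).*

*(i) If $\|H(Y)\|_b\le K$, then $\varrho_k\ge|\rho_k|/K$.*

*(ii) Under (M2′) and (C2), $\varrho_k\ge|\operatorname{Cov}(X_k,2U-1)|\ge c|\rho_k|$ for $k\in\mathcal M_*$, whatever the value of $b$.*

*(iii) For $0<\gamma\le1/2$,*

$$\#\{k:\varrho_k\ge\gamma\}\le C\lambda_{\max}\gamma^{-2}\times\begin{cases}\log^2(1/\gamma),&b>2,\\ \log^3(1/\gamma),&b=2.\end{cases}$$

**Remark 1.** Suppose that the active correlations are at least of order $n^{-\kappa}$, with $\kappa<1/2$. Then (A2) holds with $\theta=1/2$ in each of the following cases:

- the $X_k$ and $H(Y)$ have bounded fourth moments, with $a=b=4$;
- $H(Y)$ is bounded, with $(a,b)=(2,\infty)$;
- (M2′) and (C2) hold, again with $(a,b)=(2,\infty)$.

**Theorem 2.** *Assume (A1), and let $q=(c_2n^{-\kappa})^{1/\theta}$ with $c_2>0$ and $0<\kappa<\theta$. There is a constant $C_0$, depending only on $a,b,K$, such that for every $k$,*

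$$P\big(\varrho_k/2-C_0q^\theta\le\omega_k\le3\varrho_k+C_0q^\theta\big)\ge1-\exp(-cn^{1-\kappa/\theta}). \tag{3.1}$$

*If (A2) also holds, $c_2=c_1/(8C_0)$ and $\gamma_n=c_1n^{-\kappa}/4$, then*

$$P(\mathcal M_*\subset\widehat{\mathcal M}_{\gamma_n})\ge1-s_n\exp(-cn^{1-\kappa/\theta}).$$

Put $\ell_n=\log^2n$ if $b>2$, and $\ell_n=\log^3n$ if $b=2$.

**Theorem 3.** *Under (A1), with the same $q$ and $\gamma_n$,*

$$P\big(|\widehat{\mathcal M}_{\gamma_n}|\le C\lambda_{\max}n^{2\kappa}\ell_n\big)\ge1-p\exp(-cn^{1-\kappa/\theta}).$$

When (M2′) is available, a single score suffices and the logarithms disappear. The statistic is then a clipped version of the one used by Zhang, Liu and Wu (2017).

**Proposition 1.** *Assume (M2′), (C2) and $\min_{k\in\mathcal M_*}|\rho_k|\ge c_1n^{-\kappa}$, with $0<\kappa<1/2$. Take $(a,b,K)=(2,\infty,1)$, and use only the score $g_j=2j/n-1$ in (2.2). For suitable $q\asymp n^{-2\kappa}$ and $\gamma_n\asymp n^{-\kappa}$, the selected model contains $\mathcal M_*$ and has size $O(\lambda_{\max}n^{2\kappa})$, with probability at least $1-p\exp(-cn^{1-2\kappa})$.*

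These are the rates of LPZZ, obtained without (M1′).

We next show that Theorems 2 and 3 cannot be improved in order. Fix $K\ge5$, $c_1>0$ and $0<\kappa<\theta$, and let $\lambda=\lambda_n\ge6$. Let $\mathcal P$ be the class of models (2.1) that satisfy

$$\max_k\|X_k\|_a\le K,\quad \|H(Y)\|_b\le K,\quad \lambda_{\max}\le\lambda,\quad \min_{k\in\mathcal M_*}|\rho_k|\ge c_1n^{-\kappa}.$$

**Theorem 4.** *Let $p\ge n\lambda$. Suppose that a possibly randomized rule $\widehat{\mathcal M}$ satisfies $P(\mathcal M_*\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le d)\ge1/2$ for every model in $\mathcal P$. Then:*

*(i) $d\ge c\lambda n^{2\kappa}\ell_n$.*

*(ii) $d\ge(p/8)\exp(-Cn^{1-\kappa/\theta})$.*

*(iii) If the rule is invariant under strictly increasing transformations of each predictor, then $d\ge(p-1)/2$.*

**Remark 2.** For $p\ge n\lambda$ and $\log p=o(n^{1-\kappa/\theta})$, the smallest attainable model size over $\mathcal P$ is thus of exact order $\lambda n^{2\kappa}\ell_n$. If $\log p\gg n^{1-\kappa/\theta}$, it is $p^{1-o(1)}$. If $H$ were known, one could use the single clipped score $H(Y)/K$. Lemma 2 below and $\sum_k\rho_k^2\le\lambda_{\max}$ would then give size $O(\lambda n^{2\kappa})$. So the factor $\ell_n$ is due entirely to the unknown transformation.

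**Remark 3.** Part (iii) applies to the Kendall and Spearman correlations and to every other criterion computed from the ranks of the predictors. For $a=b=2$, the proof of (ii) gives $d\ge(p-1)/4$. Hence second moments and marginal correlations alone permit no useful screening.

## 4. IMRS: Iterative monotone rank screening

Remark 3 leaves open whether second moments suffice when the signal is measured by the coefficients. We show that they do, and that marginal correlations are then irrelevant.

### 4.1. IMRS

Divide the sample into $J$ stages, each consisting of $T$ batches of size $m$. Within a batch, let $x_k\in\mathbb R^m$ be the $k$th predictor, centered at its batch mean and divided by $\sqrt m$. Let $P_S$ be the orthogonal projection onto the span of $\{x_k:k\in S\}$. With $R_i$ now denoting ranks within the batch, put

$$\|z\|_\uparrow=\max\Big\{\Big|\sum_iz_ig_{R_i}\Big|:\ g_1\le\dots\le g_m,\ \|g\|\le1\Big\}.$$

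This is again computed by isotonic regression. Given $d$ and $\gamma_n$, start from $S=\emptyset$ and repeat the following steps for each stage.

*Step 1.* Set counters $N_1=\dots=N_p=0$.

*Step 2.* For each batch of the stage in turn, compute

$$w_k=\frac{d\,2^{N_k}}{\sum_l2^{N_l}},\qquad u_k=\frac{(I-P_S)x_k}{\|x_k\|},\qquad A=\Big(I+\sum_kw_ku_ku_k^T\Big)^{-1},$$

with $u_k=0$ if $x_k=0$. Say that $k$ *passes* if $\|Au_k\|_\uparrow\ge\gamma_n$. Increase $N_k$ by one for every $k$ that passes.

*Step 3.* Add to $S$ each $k$ for which the average of $\min(w_k,1)$ over the stage is at least $1/8$.

The output $\widehat{\mathcal M}$ is the final $S$. The total cost is $O(nmp)$ operations.

### 4.2. Sure screening property of IMRS

**(A3)** $P(|v^T\mathbf X-t|\ge c_0\|v\|)\ge c_0$ for all $v\in\mathbb R^p$ and $t\in\mathbb R$, where $c_0>0$.

**(A4)** $\min_{k\in\mathcal M_*}|\beta_k|\ge c_1n^{-\kappa}$, where $c_1>0$ and $0<\kappa<1/2$.

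Condition (A3) is a multivariate counterpart of (C2). By the Paley–Zygmund inequality, it holds for independent coordinates with bounded fourth moments. It persists when an arbitrary independent vector is added.

Let $\Lambda\ge1$ bound the expected largest eigenvalue of the sample covariance matrix of the *active* predictors, for every sample size at least $n^{2\kappa}$. The choice $\Lambda=s_n$ is always valid.

**Theorem 5.** *Assume (2.1), (A3), (A4), $p\ge n$ and*

$$\Lambda^2\log^5n\,\log p=o(n^{1-2\kappa}). \tag{4.1}$$

*Take $\gamma_n=c_3n^{-\kappa}$, $d=C_1\Lambda n^{2\kappa}\log^3n$ and $J=\lceil C_2\log n\rceil$. Let $m$ be the least power of two above $C_3Jd$, and let $T=\lfloor n/(Jm)\rfloor$. If $c_3$ is small enough and $C_1,C_2,C_3$ are large enough, then $|\widehat{\mathcal M}|\le C\Lambda n^{2\kappa}\log^4n$ always, and*

$$P(\mathcal M_*\subset\widehat{\mathcal M})\ge1-Je^{-T/32}\to1 .$$

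**Remark 4.** If $\Lambda=n^{o(1)}$, then (4.1) allows $\log p=O(n^\delta)$ for every $\delta<1-2\kappa$, which is the dimension condition of LPZZ. This covers $s_n=n^{o(1)}$ under second moments alone, with no restriction on $\lambda_{\max}$.

It also covers any $s_n$ when the active predictors are uniformly bounded and their covariance matrix $\Sigma_*$ has norm $n^{o(1)}$. Indeed, (A3) and (A4) imply $s_n\le Cn^{2\kappa}$. The matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) then permits $\Lambda=2\lambda_{\max}(\Sigma_*)+C\log n$.

**Remark 5.** The conditions do not identify $\mathcal M_*$. Let $W$ be uniform on $\{0,1,2\}$, and let $X_1,X_2$ be the standardized versions of $W,W^2$. Let $Y=W+V$, with $V$ independent and uniform on $(0,1/2)$. Then (A3) and (A4) hold with support $\{1\}$ for one $H$, and with support $\{2\}$ for another. IMRS retains both.

## 5. Concluding remarks

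Under the marginal correlation hypothesis, Theorems 2–4 determine both the range of $p$ and the order of the smallest sure model when $H$ is unknown. The procedure uses the values of the predictors, which Theorem 4(iii) shows to be unavoidable.

Some limitations remain. The tuning parameters depend on the constants in the conditions, and we have not studied finite-sample performance. As in LPZZ, the class $\mathcal P$ imposes no lower bound on the nonzero $|\beta_k|$ or on the error variance, and our lower bounds use this freedom. We do not claim that the powers of $\Lambda$ and $\log n$ in Theorem 5 are optimal.

## Appendix: Proofs of theorems

### A.1. A representation of monotone scores

**Lemma 1.** *Let $N=2^{L-1}$. Take $\eta=1$ if $b=2$, and $2/b<\eta<1$ if $b>2$. There is a map $\Psi$ from $\{1,\dots,N\}$ into a Euclidean space with the following properties.*

*(a) Every nondecreasing $g\in\mathbb R^N$ has the form $g_j=v^T\Psi(j)$ with $\|v\|\le\|g\|_b$.*

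*(b) $\|\Psi(j)\|^2\le CL^2\{\min(j,N+1-j)/N\}^{-\eta}$, where $C$ depends only on $b$ and $\eta$.*

*In particular, $N^{-1}\sum_j\|\Psi(j)\|^2$ is at most $CL^2$ if $b>2$, and at most $CL^3$ if $b=2$.*

*Proof.* First let $h$ be nonnegative and nonincreasing, and put $h_j=0$ for $j>N$. Consider the integer intervals $I=((i-1)2^l,\,i2^l]$ with $i$ odd, $0\le l<L$ and $i2^l\le N$. Put

$$e_I=i2^l/N,\qquad a_I=h_{i2^l}-h_{(i+1)2^l}.$$

By binary expansion, $(0,t]$ is the disjoint union of those $I$ for which $i2^l\le t<(i+1)2^l$. Hence

$$h=\sum_{t=1}^N(h_t-h_{t+1})1_{(0,t]}=\sum_Ia_I1_I .$$

We have $a_I^2\le h_{i2^l}^2-h_{(i+1)2^l}^2$. For fixed $l$, the ranges $[i2^l,(i+1)2^l)$ are disjoint. Summing over the intervals of that level gives

$$\sum_Ia_I^2e_I^\eta\le\sum_{t=1}^N(h_t^2-h_{t+1}^2)(t/N)^\eta=\int_0^1h_{\lceil Nu\rceil}^2\,\eta u^{\eta-1}\,du\le C'\|h\|_b^2 .$$

The last step is Hölder's inequality if $b>2$, and an identity if $b=2$.

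Define $\Psi_I(j)=(2C'L)^{1/2}e_I^{-\eta/2}1_I(j)$. Summing over the $L$ levels shows that $h_j=v^T\Psi(j)$ with $\|v\|^2\le\|h\|_b^2/2$. Each $j$ lies in at most $L$ intervals, and these have $e_I\ge j/N$. Thus $\|\Psi(j)\|^2\le2C'L^2(j/N)^{-\eta}$.

Apply this construction to the negative part of $g$, apply its mirror image to the positive part, and concatenate the two maps. ∎

### A.2. Proof of Theorem 1

Part (i) was noted in Section 2.1.

*Part (ii).* By symmetry assume $\rho_k>0$. Put $W=\Delta H(Y)-\rho_k\Delta X_k$. Its conditional symmetry gives

$$2\operatorname{Cov}(X_k,2U-1)=E\{\Delta X_k\operatorname{sgn}(\Delta Y)\}\ge E\big\{|\Delta X_k|\,P(|W|<\rho_k|\Delta X_k|\mid\Delta X_k)\big\}.$$

Let $\sigma^2$ be the conditional variance of the unimodal component. Since $EW^2\le2$, we have $E\sigma^2\le2/\pi^*$. Also $E|\Delta X_k|\ge c_0$ and $E(\Delta X_k)^2=2$. By the Paley–Zygmund and Markov inequalities, the event

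$$|\Delta X_k|\ge c_0/2,\qquad \sigma^2\le32/(\pi^*c_0^2)$$

has probability at least $c_0^2/16$.

For a symmetric unimodal law, the mass of $(-x,x)$ is concave in $x>0$. By Chebyshev's inequality it is therefore at least $3x/(4y)$ whenever $y\ge\max(x,2\sigma)$. On the event above, take $x=\rho_kc_0/2$ and $y=12/(c_0\sqrt{\pi^*})$. This gives the lower bound $c\rho_k$. Finally, $\|2U-1\|_b\le1$.

*Part (iii).* Let $g$ be nondecreasing with $\|g\|_b\le1$, and let $0<q<1$. Let $\bar g$ be $g$ clipped at $\pm q^{-1/b}$. The two functions differ on a set of measure at most $q$, so Hölder's inequality gives

$$|EX_k(g-\bar g)(U)|\le Kq^{1-1/r}\le Kq^\theta. \tag{A.1}$$

Take a power of two $N\in[q^{-2},2q^{-2})$. Let $\bar g_N$ be obtained by averaging $\bar g$ over each of $N$ equal cells of $(0,1)$. The oscillations of $\bar g$ on the cells sum to at most $2q^{-1/b}$. Hence $\|\bar g-\bar g_N\|_2\le2q^{-1/b}N^{-1/2}\le2q^\theta$. Lemma 1(a), applied to $\bar g_N$, now yields

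$$\varrho_k\le\|EX_k\Psi(\lceil NU\rceil)\|+(K+2)q^\theta .$$

Choose $q$ so that the last term equals $\gamma/2$. Then $\log N\le C\log(1/\gamma)$.

Every square integrable $W$ satisfies

$$\sum_k(EX_kW)^2=\sup_{\|v\|=1}\{E(v^T\mathbf X)W\}^2\le\lambda_{\max}EW^2. \tag{A.2}$$

Applying this to each coordinate of $\Psi$ gives

$$(\gamma/2)^2\,\#\{k:\varrho_k\ge\gamma\}\le\lambda_{\max}\,N^{-1}\sum_j\|\Psi(j)\|^2 .$$

Lemma 1 completes the proof. ∎

### A.3. Proofs of Theorems 2 and 3 and Proposition 1

Let $P_n$ be the empirical measure. Fix $k$, and put $\xi=\tilde X_k-E\tilde X_k$. Let $\mathcal G$ be the class of nondecreasing functions on $(0,1)$ with $\|g\|_b\le3$ and $\|g\|_\infty\le q^{-1/b}$. Note that $nq\asymp n^{1-\kappa/\theta}$ is a positive power of $n$.

We use Talagrand's inequality in the following form (Bousquet, 2002). Let $W=\sup_f|(P_n-P)f|$ over a separable class of functions bounded by $B$, with variances at most $\sigma^2$. Then, with probability at least $1-e^{-t}$,

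$$W\le2EW+C(\sigma\sqrt{t/n}+Bt/n).$$

**Lemma 2.** *With probability at least $1-2e^{-nq}$,*

$$\sup_{g\in\mathcal G}|P_n\{\xi g(U)\}-\operatorname{Cov}(X_k,g(U))|\le Cq^\theta,$$

*where $C$ depends only on $a,b,K$. On this event, for all $g\in\mathcal G$ with $|P_ng|\le1$, the sample covariance of $\tilde X_k$ and $g(U)$ is within $2Cq^\theta$ of $\operatorname{Cov}(X_k,g(U))$.*

*Proof.* Since $P(X_k\ne\tilde X_k)\le q$, Hölder's inequality gives

$$|E\xi g(U)-\operatorname{Cov}(X_k,g(U))|\le6Kq^{1-1/r}.$$

Take $N=2^{L-1}\in[n,2n)$, and let $g_N\in\mathcal G$ be the cell average of $g$. With probability at least $1-N/\lceil nq\rceil!\ge1-e^{-nq}$, every cell contains fewer than $nq$ of the $U_i$. Since $|\xi|\le2Kq^{-1/a}$, summing oscillations over the cells then gives

$$(P_n+P)|\xi(g-g_N)|\le8Kq^{1-1/r}\qquad\text{for all }g\in\mathcal G.$$

It remains to bound $W=\sup_{g\in\mathcal G}|(P_n-P)\xi g_N|$. The functions $\xi g_N$ have $L^r$ norm at most $6K$ and are bounded by $B=2Kq^{-1/r}$. If $r\ge2$, their variances are bounded. If $r<2$, the inequality $Ef^2\le\|f\|_r^r\|f\|_\infty^{2-r}$ bounds their variances by $Cq^{1-2/r}$. In both cases $\sigma^2\le Cq^{2\theta-1}$.

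To bound $EW$, put $w=\max\{\min(U,1-U),1/N\}^{-1/b}$. Then

$$\|\xi w\|_r\le CL^{1/b},\qquad \|\xi w\|_\infty\le Cq^{-1/r}(nq)^{1/b}.$$

The same two cases give $E\xi^2w^2\le CLq^{2\theta-1}(nq)^{1/2}$, because $(2-r)/b\le1/2$. By Lemma 1,

$$(EW)^2\le\frac9nE\{\xi^2\|\Psi(\lceil NU\rceil)\|^2\}\le\frac CnL^2N^{\eta-2/b}E\xi^2w^2\le CL^3N^{\eta-2/b}(nq)^{-1/2}q^{2\theta}.$$

This is $o(q^{2\theta})$ if $\eta$ is close enough to $2/b$. Talagrand's inequality with $t=nq$ proves the first claim.

The second claim follows because $1\in\mathcal G$ and the sample covariance equals $P_n(\xi g)-(P_n\xi)(P_ng)$. ∎

*The upper bound in (3.1).* By the binomial Chernoff bound, with probability at least $1-2ne^{-nq/4}$,

$$U_{(j)}\le2(j/n+q)\quad\text{and}\quad1-U_{(n+1-j)}\le2(j/n+q)\qquad\text{for all }j.$$

Given $g\in\mathcal G_n$, put $U_{(0)}=0$ and $U_{(n+1)}=1$. Let $\tilde g_-$ equal $(g_j)_-$ on $(U_{(j-1)},U_{(j)}]$, and let $\tilde g_+$ equal $(g_j)_+$ on $[U_{(j)},U_{(j+1)})$, for $1\le j\le n$. Both are zero elsewhere. Then $\tilde g=\tilde g_+-\tilde g_-$ is nondecreasing, $\tilde g(U_{(j)})=g_j$ and $\|\tilde g\|_\infty\le q^{-1/b}$.

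Suppose that $b<\infty$. If exactly $j$ entries of $(g_\pm)^b$ exceed $y$, then $\{\tilde g_\pm^b>y\}$ has measure at most $2(j/n+q)$. Integration over $0<y<1/q$ gives $\|\tilde g\|_b^b\le2\|g\|_b^b+4\le6$. Thus $\tilde g\in\mathcal G$, which is immediate if $b=\infty$. Also $|P_n\tilde g|\le1$. Lemma 2 gives $\omega_k\le3\varrho_k+Cq^\theta$.

*The lower bound in (3.1).* Choose a nondecreasing $g$ with $\|g\|_b\le1$ and $|\operatorname{Cov}(X_k,g(U))|\ge\varrho_k-q^\theta$. Let $\bar g$ be its clipped version. For $b<\infty$, the variables $|\bar g(U_i)|^b$ lie in $[0,1/q]$ and have mean at most one. By Chernoff's bound, $P_n|\bar g|^b\le2$ with probability at least $1-e^{-nq/3}$. On this event, and always if $b=\infty$, the vector $(\bar g(U_{(j)})/2)_j$ belongs to $\mathcal G_n$. Now (A.1) and Lemma 2 give $\omega_k\ge\varrho_k/2-Cq^\theta$.

The exceptional probabilities total at most $e^{-nq/5}$, which proves (3.1).

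With the stated constants, $C_0q^\theta=\gamma_n/2$. On the event in (3.1), an active $k$ has $\omega_k\ge3\gamma_n/2$, and a selected $k$ has $\varrho_k\ge\gamma_n/6$. A union bound over $\mathcal M_*$ proves Theorem 2. A union bound over all $k$, together with Theorem 1(iii), proves Theorem 3. ∎

*Proof of Proposition 1.* Let $F_n$ be the empirical distribution function of the $U_i$. The score is $\tilde g(U_i)$, where $\tilde g=2F_n-1\in\mathcal G$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup_u|\tilde g(u)-(2u-1)|\le2\sqrt q$ with probability at least $1-2e^{-2nq}$. By Lemma 2, the statistic is within $C\sqrt q$ of $|\operatorname{Cov}(X_k,2U-1)|$, except with probability $4e^{-nq}$.

Theorem 1(ii) bounds these covariances below by $cn^{-\kappa}$ on $\mathcal M_*$. Take $\gamma_n$ to be half of this bound, and choose $q$ so that $C\sqrt q=\gamma_n/2$. Sure screening follows, and (A.2) with $W=2U-1$ bounds the size. ∎

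### A.4. Proof of Theorem 4

Write $\gamma=c_1n^{-\kappa}$. Replace the output by $\emptyset$ whenever its size exceeds $d$, so that $|\widehat{\mathcal M}|\le d$ always. Below, the variables $S$ with subscripts are random signs, independent of everything else unless stated otherwise. The predictors and $H(Y)$ are standardized at the end of each construction. All predictor variances will lie in $[1,2]$, so this does not increase $\lambda_{\max}$.

We first make an observation. Consider a model in $\mathcal P$ in which the variables are bounded, $H$ is a homeomorphism of $\mathbb R$, and $\varepsilon$ has a density. Suppose that the constraints on $\|H(Y)\|_b$ and on the active correlations hold strictly. Then

$$P(k\in\widehat{\mathcal M})\ge1/2\qquad\text{whenever }|\rho_k|>\gamma. \tag{A.3}$$

For active $k$ this is the hypothesis. For inactive $k$, replace $Y$ by $H^{-1}\{H(Y)+\zeta X_k\}$. For small $\zeta>0$ the new model belongs to $\mathcal P$ and has $k$ active. As $\zeta\to0$ with $n$ fixed, its law converges to the original one in total variation, by continuity of translation in $L^1$. This proves (A.3).

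**Part (i).** We construct one law of $(\mathbf X,Y)$ that satisfies (2.1) for many transformations.

Put $M=\lfloor n^{\kappa/4}\rfloor$. Put $D=1$ if $b>2$, and $D=\lfloor\log_8M\rfloor$ if $b=2$. Divide $\{1,\dots,3MD\}$ into $D$ consecutive groups of size $3M$. Let $Z$ take each value in group $l$ with probability $p_l=4^{-l}/(3M)$, and the value $0$ with the remaining probability. Let $Y=Z+V$, with $V$ independent and uniform on $(0,1/2)$.

For $t$ in the middle third of group $l$, define

$$g_t(j)=2^l\,1(j>t),\qquad e_t(j)=p_l^{-1/2}\,\frac{1(0<|j-t|\le M)}{j-t},\qquad e_t(t)=0.$$

There are $DM$ such indices $t$. Since $4^{-l}/3\le P(Z>t)\le4^{-l}$, we have $1/4\le\operatorname{Var}g_t(Z)\le1$. Also $Ee_t(Z)=0$, and

$$\operatorname{Cov}(e_t(Z),g_t(Z))=2^lp_l^{1/2}\sum_{h=1}^M\frac1h\ge\frac{\log M}{\sqrt{3M}} .$$

The classical bound $|\sum_{h\le M}\sin(hx)/h|\le2$ and Parseval's identity, applied within each group, give

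$$E\Big\{\sum_tv_te_t(Z)\Big\}^2\le16\sum_tv_t^2. \tag{A.4}$$

Set $\alpha=4\gamma\sqrt{3M}/\log M$ and $m_0=\lfloor\lambda/(32\alpha^2)\rfloor$. Then $\alpha\to0$, and $|\alpha e_t|\le12\gamma M2^D/\log M\to0$. The predictors are

$$X_j^\pm=1(Z=j)\pm S_j\quad(1\le j\le3MD),\qquad X_{th}=\alpha e_t(Z)+S_{th}\quad(1\le h\le m_0).$$

Their number is $o(n\lambda)$. Complete the list to $p$ predictors with independent signs.

All predictors are bounded by 2. The covariance matrix of the $X_j^\pm$ has norm at most 2. By (A.4), that of the remaining predictors has norm at most $1+16\alpha^2m_0$. The norm of a positive semidefinite matrix is at most the sum of the norms of its two diagonal blocks. Hence $\lambda_{\max}\le3+\lambda/2\le\lambda$.

Fix $t$ and a small $\zeta>0$. Define $H_t(j+v)=g_t(j)+\zeta(j+v)$ for $0\le j\le3MD$ and $0\le v\le1/2$. Extend $H_t$ piecewise linearly to an increasing homeomorphism of $\mathbb R$. Then

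$$H_t(Y)=\sum_{j\ge1}\{g_t(j)+\zeta j\}\frac{X_j^++X_j^-}{2}+\zeta V ,$$

which is a model of the form (2.1).

We check that it belongs to $\mathcal P$ when $\zeta$ is small. Its active predictors satisfy

$$|\operatorname{Cov}(X_j^\pm,g_t(Z))|=P(Z=j)\,|g_t(j)-Eg_t(Z)|\ge8^{-D}/(9M)\ge n^{-\kappa/2}/9 ,$$

which is much larger than $\gamma$. If $b>2$, then $D=1$ and the standardized $g_t(Z)$ is bounded by $4<K$. If $b=2$, the constraint on $H_t(Y)$ is automatic.

Moreover, $\operatorname{corr}(X_{th},g_t(Z))\ge4\gamma/\sqrt2$. So (A.3) shows that each $X_{th}$ is selected with probability at least $1/2$. The law of the data does not depend on $t$. Summing over all $(t,h)$ therefore gives

$$d\ge DMm_0/2\ge c\lambda\gamma^{-2}D\log^2M\ge c\lambda n^{2\kappa}\ell_n .$$

**Part (ii).** If $r\ge2$, put $\pi=1$ and $\vartheta=5\gamma$. If $r<2$, put $\pi=(5\gamma)^{1/\theta}$ and $\vartheta=1$. In both cases

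$$\pi\vartheta^2=(5\gamma)^{1/\theta},\qquad \vartheta\pi^{1-1/r}=5\gamma.$$

Let $\bar a=\max(a,b)$ and $s=\lceil\pi^{2/\bar a-2/b}\rceil$. Since $1/b-1/\bar a\le1-1/r$, we have $s^{-1/2}\ge5\gamma/\sqrt2$, and in particular $s\le p/2$.

Let $B$ be Bernoulli with mean $\pi$, and let $\varepsilon$ be uniform on $(-1,1)$. Define

$$X_j=(1-B)S_j+B\pi^{-1/\bar a}S_0\quad(j\le s),\qquad X_k=(1-B+B\pi^{-1/a})S_k\quad(k>s),$$

$$Y=s^{-1/2}\sum_{j\le s}X_j+\varepsilon .$$

Under $P_0$, all the underlying variables are independent. For $k>s$, let $P_k$ have density $1+\vartheta BS_0S_k$ with respect to $P_0$.

We check that $P_k$ belongs to $\mathcal P$.

- All predictors have $L^a$ norm at most 2.
- The two diagonal covariance blocks have norms at most $1+s\pi^{1-2/\bar a}\le3$ and $2$, so $\lambda_{\max}\le5$.
- We have $4/3\le\operatorname{Var}Y\le10/3$ and $\|Y\|_b\le2+\sqrt2+1<5$. For the last bound, note that $s>1$ only if $b<4$, and that $\|s^{-1/2}\sum_{j\le s}S_j\|_4\le2$.
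- We have $\operatorname{Cov}(X_j,Y)\ge s^{-1/2}$ for $j\le s$, and $\operatorname{Cov}(X_k,Y)\ge\vartheta\pi^{1-1/r}=5\gamma$. So all these correlations exceed $\gamma$.

By (A.3) and the Cauchy–Schwarz inequality,

$$1/4\le P_k(k\in\widehat{\mathcal M})^2\le(1+\pi\vartheta^2)^n\,P_0(k\in\widehat{\mathcal M}).$$

Summing over $k>s$ gives $d\ge\frac14(p-s)\exp(-n\pi\vartheta^2)$, which proves (ii).

If $a=b=2$, take $\vartheta=s=1$. The correlations then exceed $1/4$ for every $\pi$. Letting $\pi\to0$ proves the claim in Remark 3.

**Part (iii).** Let $X_1=S_1$ and $Y=X_1+\varepsilon$, with $\varepsilon$ uniform on $(-1,1)$. For $k\ge2$ let $X_k=S_1\xi_k$, where the $\xi_k$ are independent and take the values $2$ and $-1$ with probabilities $1/3$ and $2/3$. The predictors are uncorrelated.

Now replace one $X_k$ by its cube. Since $E\xi_k^3=2$ and $E\xi_k^6=22$, its correlation with $Y$ becomes $2/\sqrt{88/3}>1/3$. After standardization, the variables are bounded by 2 and $\lambda_{\max}\le2$. By (A.3), $k$ is selected with probability at least $1/2$. Invariance gives the same bound before the replacement. Summing over $k\ge2$ proves (iii). ∎

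### A.5. Proof of Theorem 5

Since $\sum_kw_k=d$, each stage adds at most $8d$ predictors. This proves the size bound.

By (A3), $c_0^3\|\beta\|^2\le\operatorname{Var}(\mathbf X^T\beta)\le1$. With (A4) this gives $s_n\le Cn^{2\kappa}$.

Fix a stage and condition on the earlier ones. Let $\bar\beta$ be $\beta$ with the coordinates in $S$ set to zero, and suppose that $\bar\beta\ne0$. We show that, with probability at least $1-e^{-T/32}$, the stage multiplies $\|\bar\beta\|^2$ by at most $7/8$. This suffices, because $(7/8)^Jc_0^{-3}<c_1^2n^{-2\kappa}$ for large $C_2$, and (A4) then forces $\bar\beta=0$.

*Step 1: no predictor passes often.* Apply Lemma 1 with $b=2$ and $N=m$. It gives

$$\|z\|_\uparrow^2\le m^{-1}\Big\|\sum_iz_i\Psi(R_i)\Big\|^2=z^TBz,$$

where $B$ is positive semidefinite and $\operatorname{tr}B\le V:=C\log^3n$. Since $\sum_kw_kAu_ku_k^TA=A-A^2\preceq I$, we obtain

$$\sum_kw_k\|Au_k\|_\uparrow^2\le V .$$

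The passing predictors thus carry at most a fraction $V/(d\gamma_n^2)$ of the total weight. In each batch, $\sum_k2^{N_k}$ is multiplied by at most $1+V/(d\gamma_n^2)$. At the end of the stage we therefore have, for every sample,

$$\max_kN_k\log2\le\log p+TV/(d\gamma_n^2). \tag{A.5}$$

*Step 2: missing predictors of small weight leave a large residual.* Put $q_k=\min(w_k,1)$. Call a batch *light* if $\sum_k\bar\beta_k^2q_k\le\|\bar\beta\|^2/2$. This property is determined by the earlier batches. Condition on them, and suppose that the current batch is light. Put

$$f=(I-P_S)\sum_k\beta_kx_k=\sum_k\bar\beta_k\|x_k\|u_k,\qquad \mathcal E=f^TAf,\qquad c_*=c_0^3/8 .$$

We claim that $\mathcal E\ge c_*\|\bar\beta\|^2$ with probability at least $1-8e^{-cm}$.

The ridge identity states that

$$\mathcal E=\min_v\Big\{\Big\|f-\sum_kv_ku_k\Big\|^2+\sum_kv_k^2/w_k\Big\}.$$

Let $Q$ be an auxiliary random set containing each $k$ independently with probability $q_k$. Replace the minimizing $v_k$ by $v_k1(k\in Q)/q_k$. Since $\|u_k\|\le1$, the resulting linear combination has total variance at most $\sum_kv_k^2(1/q_k-1)\le\sum_kv_k^2/w_k$. Hence

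$$\mathcal E\ge E_Q\operatorname{dist}^2\Big(\sum_k\bar\beta_kx_k,\ \operatorname{span}\{x_k:k\in S\cup Q\}\Big). \tag{A.6}$$

Fix $Q$ with $|Q|\le8d$, and put $\Gamma=S\cup Q\cup\mathcal M_*$. The sets $\{x:|v^Tx-t|\ge c_0\|v\|\}$, with $v$ supported on $\Gamma$, are unions of two half-spaces. They form a class of VC dimension $O(|\Gamma|)=O(Jd)$. For large $C_3$, the VC inequality shows that, with probability at least $1-e^{-cm}$, all their empirical probabilities are within $c_0/2$ of the true ones. On that event, (A3) with $t$ equal to the batch mean of $v^T\mathbf X$ gives

$$\Big\|\sum_kv_kx_k\Big\|^2\ge4c_*\|v\|^2\qquad\text{for all }v\text{ supported on }\Gamma.$$

Call $Q$ *good* if $|Q|\le8d$ and this inequality holds. For good $Q$, the squared distance in (A.6) is at least $4c_*\sum_{k\notin Q}\bar\beta_k^2$.

We have $P_Q(|Q|>8d)\le1/8$. By Fubini's theorem and Markov's inequality, it follows that $P_Q(Q\text{ is good})\ge3/4$ for all batches outside a set of probability $8e^{-cm}$. Lightness gives $E_Q\sum_{k\notin Q}\bar\beta_k^2\ge\|\bar\beta\|^2/2$. So (A.6) is at least $4c_*(1/2-1/4)\|\bar\beta\|^2$, as claimed.

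*Step 3: a light batch detects missing predictors.* Let $h$ and $e$ be the batch vectors of $H(Y_i)$ and $\varepsilon_i$, centered and divided by $\sqrt m$. Put $z_k=Au_k$. This vector is orthogonal to $x_l$ for $l\in S$, so $z_k^Th=z_k^Tf+z_k^Te$. Since $h$ is nondecreasing in the ranks, every $k$ that does not pass satisfies

$$|z_k^Tf|\le\gamma_n\|h\|+|z_k^Te| .$$

Let $\Pi$ be the set of passing predictors, and put $f_\Pi=\sum_{k\in\Pi}\bar\beta_k\|x_k\|u_k$. From $\mathcal E=\sum_k\bar\beta_k\|x_k\|z_k^Tf$ and $0\preceq A\preceq I$, we get

$$\mathcal E\le\|f_\Pi\|\sqrt{\mathcal E}+\Xi,\qquad \Xi=\sum_k|\bar\beta_k|\,\|x_k\|\,(\gamma_n\|h\|+|z_k^Te|). \tag{A.7}$$

Given the past, $z_k$ depends only on the predictors in the batch, and $\|z_k\|\le1$. The conditional second moment of $z_k^Te$ given these predictors is therefore at most $1/m\le\gamma_n^2$. Also $E\|x_k\|^2\le1$ and $E\|h\|^2\le1$. By (A4),

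$$E\Xi\le2\gamma_n\sum_k|\bar\beta_k|\le2(c_3/c_1)\|\bar\beta\|^2 .$$

If $c_3\le c_1c_*/40$, then $\Xi\le c_*\|\bar\beta\|^2/2$ with probability at least $0.9$.

With probability at least $0.9$, the active sample covariance matrix has norm at most $10\Lambda$. In that case $\|f_\Pi\|^2\le10\Lambda\sum_{k\in\Pi}\bar\beta_k^2$. Combining these events with Step 2 and (A.7), a light batch satisfies

$$\sum_{k\in\Pi}\bar\beta_k^2\ge\frac{c_*}{40\Lambda}\|\bar\beta\|^2 \tag{A.8}$$

with conditional probability at least $3/4$.

*Step 4: conclusion.* Let $T_0$ be the number of light batches. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-T/32}$, at least $3T_0/4-T/8$ of them satisfy (A.8). Work on this event.

If $T_0\ge T/2$, summing (A.8) gives

$$\sum_k\bar\beta_k^2N_k\ge c_*T\|\bar\beta\|^2/(160\Lambda),$$

so that $\max_kN_k\ge c_*T/(160\Lambda)$. But $T\asymp n^{1-2\kappa}/(\Lambda\log^5n)$, so (4.1) gives $\log p=o(T/\Lambda)$. Also $V/(d\gamma_n^2)=C/(C_1c_3^2\Lambda)$. For large $C_1$, this contradicts (A.5).

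Hence more than half of the batches are not light. The stage averages $\bar q_k$ of the $q_k$ then satisfy $\sum_k\bar\beta_k^2\bar q_k\ge\|\bar\beta\|^2/4$. The indices with $\bar q_k<1/8$ contribute at most $\|\bar\beta\|^2/8$ to this sum. The indices added to $S$ therefore carry at least $\|\bar\beta\|^2/8$, as required.

A union bound over the $J$ stages completes the proof. The resulting probability tends to one because $T\gg\log p\ge\log n$. ∎
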